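\documentclass[aps,prx,amsmath,amssymb,reprint]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb{E}\,}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\diag}{diag}
\begin{document}

\title{Eigenvalue statistics of antisymmetric unitary matrices from a random reflection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Kalsi, Romito and Schomerus on the antisymmetric matrices associated with the circular symplectic ensemble. If $W$ is Haar distributed in $\mathrm{U}(2n)$ and $J$ is the symplectic unit, the eigenvalues of $(iW^TJW)^2$ are distributed as those of a Haar matrix in $\mathrm{U}(n)$, each taken twice. The proof rests on a $2\times2$ block multiplication, which shows that a phase applied along a random real direction in dimension $2n$ acts on this spectrum like a phase applied along a random complex direction in dimension $n$. Invariance then identifies the Haar measure. No Jacobian, perturbation theory or diffusion equation is needed, and nothing is differentiated. Combining the theorem with the classical eigenvalue densities of the circular ensembles, we recover the entanglement statistics of two-qubit gates in Dyson's three symmetry classes.
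\end{abstract}
\maketitle

\section{Introduction}

Entanglement in a quantum circuit is built up gate by gate. When the circuit is monitored, this growth competes with the measurements, and the balance decides how the entanglement scales with system size \cite{Li,Skinner}. The capacity of a single gate to entangle is quantified by its entangling power \cite{Zanardi}, whose statistics for random gates are a problem of random-matrix theory. For two-qubit gates from the circular unitary ensemble (CUE), the distribution of the nonlocal parameters was obtained by Musz, Ku\'s and \.Zyczkowski \cite{Musz}. Kalsi, Romito and Schomerus \cite{KRS} extended this to the circular orthogonal and symplectic ensembles (COE and CSE) \cite{Dyson}.

Two of these three cases reduce to the classical eigenvalue density of the COE. The symplectic case leads instead to the antisymmetric unitary matrices
\begin{equation}
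A=iW^TJW,\qquad J=i\sigma_y\otimes\openone_n,
\label{eq:A}
\end{equation}
which also occur in scattering theory \cite{Bardarson}. Their spectrum is the subject of the general theorem of Ref.~\cite{KRS}.

\medskip\noindent
\textbf{Theorem.} \emph{Let $n\ge1$ and let $W$ be Haar distributed in $\mathrm{U}(2n)$. The eigenvalues of $A^2$ come in equal pairs $\lambda_1,\lambda_1,\dots,\lambda_n,\lambda_n$, and the multiset $\{\lambda_1,\dots,\lambda_n\}$ is distributed as the spectrum of a Haar matrix in $\mathrm{U}(n)$, that is, of a CUE matrix of half the dimension.}
\medskip

We know of two earlier routes to this statement. Reference~\cite{KRS} uses Dyson's Brownian motion \cite{DysonBM}. Drift and diffusion coefficients are computed for both ensembles in second-order perturbation theory, transformed by It\^o calculus, and compared in a stationary Fokker--Planck equation. Edelman and Jeong \cite{EJ1,EJ2} obtain the CUE from the equivalent problem of factorising $\mathrm{U}(2n)$ with respect to its orthogonal and symplectic subgroups. They use the generalised Cartan decomposition and its Jacobian, due to Flensted-Jensen and Hoogenboom. In terms of the eigenvalues $\pm\mu_j$ of $A$, this Jacobian is $\prod_{j<k}|\mu_j-\mu_k|^2|\mu_j+\mu_k|^2$. Even if it is computed by hand, one needs the invariant volume element of the ensemble, the differential of the normal form, and control of the degenerate points and the multiplicity of the parametrisation. The outcome is then matched with Weyl's integration formula for $\mathrm{U}(n)$. On either route, two separate calculations are found to give the same answer.

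Here we relate the two ensembles directly, so that neither calculation has to be done. The link is that the unit sphere of $\mathbb{R}^{2n}$ is also the unit sphere of $\mathbb{C}^n$. The proof uses the spectral theorem, the invariance and uniqueness of the Haar measure, and the fact that a continuous function on a compact set has a maximum. It involves no eigenvalue density and makes no exception for degenerate spectra.

Several ingredients have earlier sources. The idea of comparing two stationary dynamics is that of Ref.~\cite{KRS}. Random complex reflections are an established way of generating the Haar measure \cite{Porod,BNR}, and rank-one multiplicative perturbations were used to relate circular ensembles by Forrester and Rains \cite{FR}. The concluding maximum argument is the classical one for random walks on groups \cite{KI,CD}, and we give it in full. The step that we believe to be new is the exact identity \eqref{eq:key} below, which replaces the calculations just described.

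Section~\ref{sec:proof} contains the entire proof of the theorem. Section~\ref{sec:gates} deduces the two-qubit statistics of Ref.~\cite{KRS}, with some elementary averages deferred to Appendix~\ref{sec:app}, and Section~\ref{sec:conclusions} concludes. The numerical findings of Ref.~\cite{KRS} on the entanglement transition are not addressed.

\section{\label{sec:proof}Eigenvalue statistics from reflections}

For a unit vector $u$ and a phase factor $w$, the complex reflection
\begin{equation}
R_u(w)=\openone+(w-1)uu^\dagger
\end{equation}
is the unitary matrix that multiplies $u$ by $w$ and fixes its orthogonal complement. It is symmetric if $u$ is real. It obeys $R_u(w)^2=R_u(w^2)$, and $QR_u(w)Q^\dagger=R_{Qu}(w)$ for unitary $Q$. We first apply a random reflection to a fixed matrix, and then let the matrix be random as well.

\subsection{Reflection of a fixed matrix}

Let $A$ be any antisymmetric unitary $2n\times2n$ matrix, and let $Av=\mu v$ with $v\neq0$. Unitarity gives $v^\dagger A=\mu v^\dagger$, and transposing gives $Av^*=-\mu v^*$. Hence $v$ and its complex conjugate $v^*$ are orthogonal, and $\mathrm{Re}\,v$, $\mathrm{Im}\,v$ span a real plane whose complex span is invariant under $A$. The orthogonal complement is invariant too, and in a real orthonormal basis of it $A$ is again antisymmetric and unitary. By induction, $\mathbb{R}^{2n}$ is an orthogonal sum of such planes $\Pi_1,\dots,\Pi_n$.

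In \emph{any} orthonormal basis $e_j,f_j$ of $\Pi_j$, the restriction of $A$ is an antisymmetric $2\times2$ matrix, so it has the form $\mu_j\sigma_y$. In the basis $e_1,\dots,e_n,f_1,\dots,f_n$ we therefore have
\begin{equation}
A=\begin{pmatrix}0&-iD\\ iD&0\end{pmatrix},\qquad A^2=D^2\oplus D^2,
\end{equation}
with $D=\diag(\mu_j)$ unitary. Thus the eigenvalues of $A^2$ are paired. We write $\Lambda(A)=\spec D^2$ for the multiset containing one from each pair.

Keep the planes fixed, and take a real unit vector $x$. Let $\rho_j$ be the length of its projection onto $\Pi_j$, and choose $e_j$ along this projection (arbitrarily if $\rho_j=0$). This choice does not affect $D^2$, since $\mu_j^2$ is the eigenvalue of $A^2$ on $\Pi_j$. Now $x=(\rho,0)$, so that $R_x(w)=r\oplus\openone$ with $r=R_\rho(w)$. The antisymmetric unitary matrix $A'=R_x(w)AR_x(w)$ then satisfies
\begin{equation}
A'^2=\begin{pmatrix}0&-irD\\ iDr&0\end{pmatrix}^{2}=rD^2r\oplus Dr^2D .
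\label{eq:block}
\end{equation}
Both blocks are similar to $D^2r^2$. Hence $\Lambda(A')$ is the spectrum of $D^2R_\rho(w^2)$.

Next let $x$ be uniform on the unit sphere of $\mathbb{R}^{2n}$. Identify each $\Pi_j$ with $\mathbb{C}$ by a fixed isometry. This turns $x$ into a vector $u$ that is uniform on the unit sphere of $\mathbb{C}^n$, with $|u_j|=\rho_j$. A diagonal unitary matrix takes $\rho$ to $u$ and commutes with $D^2$, so $\Lambda(A')$ is also the spectrum of $D^2R_u(w^2)$. As the distribution of $u$ is unitarily invariant, we can replace $D^2$ by any unitary conjugate without changing the distribution of this spectrum. For every fixed $A$ and $w$, and every fixed $g\in\mathrm{U}(n)$ with $\spec g=\Lambda(A)$, we have thus obtained the equality in distribution
\begin{equation}
\Lambda\big(R_x(w)AR_x(w)\big)\overset{d}{=}\spec\big(gR_u(w^2)\big).
\label{eq:key}
\end{equation}

\subsection{Reflection of a random matrix}

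Now draw $A$ from the ensemble \eqref{eq:A}. Let $g\in\mathrm{U}(n)$ be the diagonal matrix with entries $\Lambda(A)$, conjugated by an independent Haar unitary matrix. The theorem follows if we show that $g$ is Haar distributed.

Take $x$, $u$ and $w$ uniform, independent of each other and of $W$ and $g$, and put $R=R_u(w^2)$. Since $R_x(w)$ is symmetric, passing from $A$ to $A'$ amounts to replacing $W$ by $WR_x(w)$, which preserves the Haar measure. By Eq.~\eqref{eq:key}, the spectra of $gR$ and $g$ therefore have the same distribution. The distributions of both matrices are invariant under unitary conjugation. Such a distribution is determined by that of the spectrum, as one sees by averaging a test function over conjugations. Hence
\begin{equation}
gR\overset{d}{=}g .
\label{eq:stationary}
\end{equation}

For a continuous real function $f$ on $\mathrm{U}(n)$, consider the continuous function $F(h)=\E f(gh)$, where $\mathbb{E}$ denotes the average. Equation~\eqref{eq:stationary} gives
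\begin{equation}
F(h)=\E F(Rh).
\end{equation}
If $F$ attains its maximum at $h$, then $F(h)-F(Rh)$ is a continuous nonnegative function of $(u,w)$ with zero average, and so vanishes identically. The set of maximum points is therefore closed under left multiplication by every reflection. By the spectral theorem, each matrix in $\mathrm{U}(n)$ is a product of $n$ reflections, one along each vector of an orthonormal eigenbasis. Consequently $F$ is constant. As $f$ was arbitrary, $gh$ has the same distribution as $g$ for every $h\in\mathrm{U}(n)$. So $g$ is Haar distributed, and the theorem is proved.\hfill$\square$

\section{\label{sec:gates}Entanglement generated by two-qubit gates}

We now apply the theorem with $n=2$, following the reduction in Ref.~\cite{KRS}. To write down explicit densities, we use one classical result \cite{Dyson,Forrester}: the randomly ordered eigenphases of a COE or CUE matrix have density
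\begin{equation}
P(\{\theta_k\})\propto\prod_{k<l}\Big|\sin\frac{\theta_k-\theta_l}{2}\Big|^\beta,
\label{eq:dyson}
\end{equation}
with $\beta=1$ or $\beta=2$, respectively.

\subsection{Characteristic matrix}

For a gate $U\in\mathrm{U}(4)$, set $Y=\sigma_y\otimes\sigma_y$ and
\begin{equation}
V=YU^TYU,\qquad t=|\tr V|^2/16 .
\end{equation}
The quantity $t$ is the modulus of one of Makhlin's invariants \cite{Makhlin}. If $U$ acts on two independent uniformly random pure qubit states, the mean squared concurrence of the output is \cite{BS,KRS}
\begin{equation}
\overline{\mathcal{C}^2}=\tfrac49(1-t),
\label{eq:conc}
\end{equation}
as we verify in Appendix~\ref{sec:app}.

Gates from the CUE, COE and CSE are given by $U=W$, $W^TW$ and $-JW^TJW$, with $W$ Haar distributed. The matrix $y=e^{-i\pi/4}(\openone+iY)/\sqrt2$ is a symmetric unitary square root of $Y$, so that
\begin{equation}
y^{-1}Vy=yU^TYUy=(yUy)^T(yUy).
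\end{equation}
In the CUE, $yUy$ is Haar distributed. In the COE, $yUy=(Wy)^T(Wy)$ is again a COE matrix. In the CSE, write $U=-JB$ with $B=W^TJW=-B^T$. Then $J^TYJ=Y$ gives $U^TYU=-BYB$, and hence $y^{-1}Vy=[i(Wy)^TJ(Wy)]^2$. With $S$ a $4\times4$ COE matrix and $g$ a $2\times2$ CUE matrix, we conclude that
\begin{equation}
\spec V\overset{d}{=}
\begin{cases}
\spec S&\text{(CUE gates)},\\
\spec S^2&\text{(COE gates)},\\
\spec(g\oplus g)&\text{(CSE gates)},
\end{cases}
\label{eq:three}
\end{equation}
where the last line is the theorem.

\subsection{Distributions and averages}

In terms of the Cartan parameters $a,b,c$ and an overall phase $\chi$, the eigenvalues of $V$ are written as $e^{2i(\chi+h_k)}$, with
\begin{equation}
\begin{aligned}
h_1&=-a-b-c,& h_2&=-a+b+c,\\
h_3&=a-b+c,& h_4&=a+b-c.
\end{aligned}
\end{equation}
This parametrisation is many-to-one. By a density of the parameters we mean a density on angles modulo $2\pi$ which, together with an independent uniform $\chi$, reproduces the distribution of $\spec V$.

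According to Eq.~\eqref{eq:three}, we substitute into Eq.~\eqref{eq:dyson} the phases $\theta_k=2(\chi+h_k)$ for CUE gates and $\theta_k=\chi+h_k$ for COE gates, both with $\beta=1$. For CSE gates we set $b=c=0$ and $\theta_{1,2}=2(\chi\mp a)$, with $\beta=2$. Each substitution is a surjective homomorphism of tori, and so preserves the uniform probability measure. With
\begin{equation}
\Delta(a,b,c)=\prod_{\pm}|\sin(a\pm b)\sin(a\pm c)\sin(b\pm c)|,
\end{equation}
the densities are therefore
\begin{equation}
P\propto
\begin{cases}
\Delta(2a,2b,2c)&\text{(CUE gates)},\\
\Delta(a,b,c)&\text{(COE gates)},\\
\sin^2 2a&\text{(CSE gates)}.
\end{cases}
\end{equation}
For CSE gates $t=\cos^22a$, and a change of variable gives
\begin{equation}
P(t)=\frac2\pi\sqrt{t^{-1}-1},\qquad 0<t<1.
\end{equation}
This is the beta distribution with parameters $1/2$ and $3/2$, whose mean is $1/4$. The other two means follow from Eq.~\eqref{eq:three} and the moments in Appendix~\ref{sec:app}. In the order CUE, COE, CSE,
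\begin{equation}
\E t=\frac1{10},\ \frac{23}{140},\ \frac14,
\qquad
\E\overline{\mathcal{C}^2}=\frac25,\ \frac{13}{35},\ \frac13 .
\end{equation}
These are the distributions, averages and ordering of entangling powers found in Ref.~\cite{KRS}.

\section{\label{sec:conclusions}Conclusions}

The CUE statistics of $A^2$ follow in every even dimension from the block product \eqref{eq:block} and the invariance of the Haar measure. The argument also shows where the unitary class comes from. Each pair of eigenvalues occupies a real plane, and a random real vector divides its weight among these planes exactly as a random complex vector divides its weight among its components.

The identity \eqref{eq:key} does not require stationarity. Starting from any antisymmetric unitary matrix, repeated independent reflections make $\Lambda(A)$ a Markov chain, with the same transition probabilities as the spectrum of the corresponding reflection walk on $\mathrm{U}(n)$. This is an exact finite-step counterpart of the agreement between drift and diffusion coefficients observed in Ref.~\cite{KRS}. It would be interesting to look for similar identities in the other symmetry classes of the ten-fold way.

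\appendix
\section{\label{sec:app}Averages over product states and over the COE}

The averages in this appendix are used only in Section~\ref{sec:gates}.

For a product state $\phi=\phi_1\otimes\phi_2$, the concurrence of $U\phi$ is $\mathcal{C}=|\phi^TM\phi|$, where $M=U^TYU$ is symmetric and unitary. Regard $M$ as a vector in two copies of the two-qubit space. The Bloch-sphere average of $(\phi_j\phi_j^\dagger)^{\otimes2}$ is one third of the triplet projector. Hence $\overline{\mathcal{C}^2}$ is one ninth of the squared norm of the triplet--triplet component of $M$. As $M$ is symmetric, its only other component is the singlet--singlet one, along the unit vector $Y/2$. Thus
\begin{equation}
\overline{\mathcal{C}^2}=\tfrac19\big(\tr M^\dagger M-\tfrac14|\tr YM|^2\big)=\tfrac49(1-t),
\end{equation}
which is Eq.~\eqref{eq:conc}.

Now let $S=W^TW$ be a $4\times4$ COE matrix. Its distribution is invariant under $S\to Q^TSQ$ for unitary $Q$. Diagonal matrices $Q$ remove all cross terms in the squared moduli of $\tr S=\sum_kS_{kk}$ and $\tr S^2=\sum_kS_{kk}^2+2\sum_{k<l}S_{kl}^2$. Permutation matrices then give
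\begin{align}
\E|\tr S|^2&=4\,\E|S_{11}|^2,\\
\E|\tr S^2|^2&=4\,\E|S_{11}|^4+24\,\E|S_{12}|^4 .
\end{align}
For a uniform unit vector $z\in\mathbb{C}^d$, the weights $|z_k|^2$ are uniform on the simplex, so that
\begin{equation}
\E\prod_k|z_k|^{2m_k}=\frac{(d-1)!\,\prod_km_k!}{(d-1+\sum_km_k)!}.
\end{equation}
We have $S_{11}=\sum_kz_k^2$, where $z$ is the first column of $W$. Averaging first over the phases of the $z_k$, we find
\begin{align}
\E|S_{11}|^2&=4\,\E|z_1|^4=\tfrac25,\\
\E|S_{11}|^4&=4\,\E|z_1|^8+24\,\E|z_1z_2|^4=\tfrac8{35}.
\end{align}
Invariance under $Q\in1\oplus\mathrm{U}(3)$ shows that, given $S_{11}$, the rest of the first row is uniform on the sphere of squared radius $1-|S_{11}|^2$ in $\mathbb{C}^3$. Therefore
\begin{equation}
\E|S_{12}|^4=\tfrac16\,\E(1-|S_{11}|^2)^2=\tfrac1{14}.
\end{equation}
It follows that $\E|\tr S|^2=8/5$ and $\E|\tr S^2|^2=92/35$. Division by $16$ gives $\E t=1/10$ for CUE gates and $\E t=23/140$ for COE gates.

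\end{document}
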